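# Minimizing maximal expected regret in the linear bottleneck assignment problem with interval costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under interval costs, an assignment of least maximal regret can be found in polynomial time for the bottleneck objective, whereas finding one is NP-hard for the sum objective. The sum problem is known to become polynomial when the assignment may be drawn at random. We show that randomization has the opposite effect on the bottleneck problem. Deciding whether some lottery has strictly smaller maximal expected regret than every single assignment is EXPTIME-complete, even for planar graphs of bounded pathwidth. Hence this question has no polynomial algorithm, without any complexity assumption. We also determine the approximability of the problem. The best single assignment is within a factor of 2 of the best lottery, and achieving any smaller constant factor is NP-hard, even for planar graphs.

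**Keywords:** Robust optimization; Minimax regret; Bottleneck assignment; Randomized strategies; Computational complexity

## 1 Introduction

An assignment of $n$ tasks to $n$ workers is usually judged by its total cost or by its largest cost. These objectives define the *linear sum* and the *linear bottleneck* assignment problems, both of which are polynomially solvable. When only an interval is known for each cost, a standard choice is an assignment of least *maximal regret*, where regret is the excess over the optimum for the costs that actually occur.

Kasperski and Zieliński [10] compared the two objectives under this criterion. They solved the robust bottleneck problem (*RLBA*) in $O(nm\sqrt{n\log n})$ time on graphs with $m$ edges, and proved that the robust sum problem (*RLSA*) is NP-hard. A general method for robust bottleneck problems is due to Averbakh [4]. The problem *RLSA* is now known to be strongly NP-hard [2], approximable within 2 [11], and hard to approximate below $4/3$ under the Unique Games Conjecture [12].

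A decision maker can also draw the assignment from a lottery, the costs being fixed without knowledge of the draw. Mastin, Jaillet and Chin [14] studied this model for linear objectives. Their results give a polynomial algorithm for an optimal lottery in *RLSA*, and show that a lottery can at best halve the regret. Randomization thus makes the hard problem of [10] easy. We ask what it does to the easy one: *can we tell whether the optimal robust bottleneck assignment is beaten by a lottery, and can we find a lottery that is substantially better?* To our knowledge this has not been considered before. Table 1 gives the answer to the first part.

| Objective | Single assignment | Lottery |
|---|---|---|
| sum | NP-hard [10] | polynomial [14] |
| bottleneck | polynomial [4, 10] | **EXPTIME-complete** (Theorem 1) |

Table 1: Exact minimax regret assignment with interval costs.

Zero-sum games whose payoffs are given by arbitrary Boolean circuits are known to be EXPTIME-complete [6, 7]. In our problem the payoff is prescribed, and the input is only a graph with intervals. The closest result we know in robust optimization is due to Matuschke [15]. He showed that randomized network interdiction is $\mathrm{P}^{\mathrm{NP}[\log]}$-hard, although its deterministic version is in NP.

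Section 2 defines the problem. Section 3 gives an exact exponential algorithm and shows that the algorithm of [10] is a 2-approximation. Section 4 contains the main results. We prove EXPTIME-completeness for planar graphs of bounded pathwidth, and deduce that the optimal running time on planar graphs is $2^{\Theta(n)}$, up to factors polynomial in the input size. We then show that the factor 2 is best possible on planar graphs unless P = NP.

## 2 Problem formulation

We follow the notation of [10]. The input is a bipartite graph $G=(V,W;E)$ with $|V|=|W|=n$ and an interval $[\underline c_e,\overline c_e]$ with nonnegative rational ends for each edge $e$. The set $\Phi$ of *assignments* (perfect matchings) is assumed to be nonempty. A *scenario* $S$ selects a cost $c^S_e$ from every interval, and $\Gamma$ is the set of scenarios. Put

$$F(A,S)=\max_{e\in A}c_e^S,\qquad F^*(S)=\min_{A\in\Phi}F(A,S).$$

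A *lottery* is a probability distribution $p$ on $\Phi$. Its *maximal expected regret* is

$$Z(p)=\max_{S\in\Gamma}\sum_{A\in\Phi}p_A\bigl(F(A,S)-F^*(S)\bigr).\tag{1}$$

If $p$ is concentrated on $A$, this is the usual maximal regret $Z(A)$. Define

$$Z_D=\min_{A\in\Phi}Z(A),\qquad Z_R=\min_pZ(p).$$

An assignment attaining $Z_D$ is an *optimal robust assignment*. The problem of finding a lottery attaining $Z_R$ will be called *Rand-RLBA*.

We allow parallel edges in our constructions. To remove them, replace each edge by a path of three edges, the first with the original interval and the others with $[0,0]$. This gives a cost-preserving bijection between assignments. It preserves planarity and increases the pathwidth by at most 2.

## 3 Properties of optimal lotteries

We first describe the worst case scenarios. For $B\in\Phi$ let $\ell(B)=\max_{e\in B}\underline c_e$. Let $S^B$ be the scenario with costs $\min\{\overline c_e,\ell(B)\}$ for $e\in B$ and $\overline c_e$ for $e\notin B$. Then $F(B,S^B)=\ell(B)$. Put

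$$d(A,B)=F(A,S^B)-F(B,S^B).$$

**Proposition 1.** *For all $A,B\in\Phi$ and $S\in\Gamma$ we have $F(A,S)-F(B,S)\le d(A,B)$. Consequently,*

$$Z(p)=\max_{B\in\Phi}\sum_{A\in\Phi}p_A\,d(A,B),\tag{2}$$

*and the maximum in (1) is attained at one of the scenarios $S^B$.*

*Proof.* Since $F(B,S)\ge\ell(B)$, the inequality

$$c_e^S-F(B,S)\le c_e^{S^B}-\ell(B)$$

holds whenever $c_e^{S^B}=\overline c_e$. Any other edge belongs to $B$, and for it the right side is zero and the left side is nonpositive. Taking the maximum over $e\in A$ proves the first claim. The others follow by writing $-F^*(S)=\max_B(-F(B,S))$ in (1) and exchanging the two maxima. □

The next bound is known for linear objectives [14], where it is derived from the midpoint scenario. Our argument does not need linearity.

**Proposition 2.** *We have $Z_R\le Z_D\le2Z_R$. Hence the algorithm of [10] is a polynomial 2-approximation algorithm for Rand-RLBA.*

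*Proof.* The first inequality is immediate. Let $p$ be an optimal lottery. By (2), $\sum_{A,B}p_Ap_B\,d(A,B)\le Z_R$, so some $A$ satisfies $\sum_Bp_B\,d(A,B)\le Z_R$. For every scenario $S$,

$$F(A,S)-F^*(S)=\sum_Bp_B\bigl(F(A,S)-F(B,S)\bigr)+\sum_Bp_B\bigl(F(B,S)-F^*(S)\bigr).$$

Each of the two sums is at most $Z_R$. □

**Proposition 3.** *If $k$ edges satisfy $\underline c_e<\overline c_e$, then Rand-RLBA can be solved in time $2^{O(k)}$ times a polynomial in the input size.*

*Proof.* Let $U$ be the set of these edges. For each $T\subseteq U$, consider the assignments $A$ with $A\cap U=T$. If there are any, choose one that minimizes the largest cost in $A\setminus U$. This is a classical bottleneck problem in the graph obtained by deleting $U$ and the ends of the edges of $T$.

The chosen assignments form a set $\Phi_0$ of size at most $2^k$. Every assignment has a counterpart in $\Phi_0$ that is no more expensive under any scenario. We may therefore restrict both $A$ and $B$ in (2) to $\Phi_0$. Minimizing (2) is then a linear program with $O(2^k)$ variables and constraints. □

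An optimal lottery can be very large. If all intervals are $[0,1]$, then $d(A,B)=1$ for $A\ne B$, so $Z(p)=1-\min_Bp_B$. The only optimal lottery is uniform on $\Phi$, and $Z_R=1-1/|\Phi|$. Thus a 4-cycle shows that Proposition 2 is tight. Also, computing $Z_R$ for such intervals amounts to counting perfect matchings, which is #P-hard in general bipartite graphs [17].

Nearly optimal lotteries can be short. We use the sampling argument of [3, 13], after discarding assignments of very large regret.

**Proposition 4.** *For every $\varepsilon\in(0,1]$, some lottery that is uniform on a list of $O(\varepsilon^{-4}n\log(n+1))$ assignments has maximal expected regret at most $(1+\varepsilon)Z_R$.*

*Proof.* Let $z=Z_R$. By Proposition 2 we may assume $z>0$. Take an optimal lottery $p$ and an optimal robust assignment $A^\circ$. Propositions 1 and 2 give $Z(A)\le d(A,A^\circ)+2z$, so $\sum_Ap_AZ(A)\le3z$.

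Condition $p$ on the event $Z(A)\le9z/\varepsilon$, which has probability at least $1-\varepsilon/3$. Since regrets are nonnegative, the new lottery has maximal expected regret at most $z/(1-\varepsilon/3)\le(1+\varepsilon/2)z$.

Draw $T$ assignments from it independently. By Hoeffding's inequality, their average regret under a fixed $S^B$ exceeds $(1+\varepsilon)z$ with probability at most $\exp(-T\varepsilon^4/162)$. There are at most $n!$ such scenarios, so any $T>162\,\varepsilon^{-4}\ln n!$ suffices. □

By (2), checking an upper bound on $Z(p)$ for a listed lottery is in coNP. For fixed $\varepsilon$, a $(1+\varepsilon)$-approximate lottery can therefore be found in polynomial time with a $\Sigma_2^p$ oracle.

## 4 The computational complexity of *Rand-RLBA*

Both of our reductions pass through a game in which one player chooses a path and tries to avoid a path chosen by the other.

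### 4.1 A game on a two-coloured network

A *network* is a digraph drawn in the plane without crossings, in which every arc runs strictly from left to right and is coloured red or blue. It has a leftmost node $s$, a rightmost node $t$, and at least one $s$–$t$ path of each colour. Some nodes are marked as *checkpoints*. A checkpoint has exactly four arcs, which occur around it, in one of the two directions, in the order

*red entering, blue entering, red leaving, blue leaving.*

Every red arc leaving $s$ has a *reward* in $[0,1]$.

The first player chooses a red $s$–$t$ path $P$, and the second a blue $s$–$t$ path $Q$. Let $\rho(P)$ be the reward of the first arc of $P$. The first player receives

$$g(P,Q)=\begin{cases}\rho(P)&\text{if $P$ and $Q$ share no checkpoint,}\\0&\text{otherwise.}\end{cases}$$

For a distribution $\pi$ on red paths, $g(\pi,Q)$ denotes the expected payoff.

**Proposition 5.** *From a network one can construct in polynomial time a planar instance of Rand-RLBA, by replacing each node and each arc with a graph of bounded size, such that*

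$$Z_D=2-\max_P\min_Qg(P,Q),\qquad Z_R=2-\max_\pi\min_Qg(\pi,Q).\tag{3}$$

*Moreover, there is a polynomial time map from assignments to red paths under which the image $\pi$ of any lottery $p$ satisfies*

$$Z(p)\ge2-\min_Qg(\pi,Q).\tag{4}$$

*Proof.* We extend the classical representation of paths by assignments (see [1]). The node $s$ becomes a vertex of $V$, and $t$ becomes a vertex of $W$. Every other node $z$ that is not a checkpoint becomes a *white* edge $w_zv_z$. The entering arcs are attached to $w_z\in W$ and the leaving arcs to $v_z\in V$. Every checkpoint becomes the gadget of Figure 1, or its mirror image, with $v_i\in V$ and $w_i\in W$.

```
  red in  --> w1 ---blue--- v1 ----red--- w2 <-- blue in
              |             |             |
             red           red          white
              |             |             |
 blue out <-- v2 ---test--- w3 ---blue--- v3 --> red out
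```

Figure 1: The gadget for a checkpoint.

Each arc becomes an edge of its own colour. Finally, every blue edge, including those inside gadgets, is replaced by two parallel copies.

The resulting graph is bipartite with $|V|=|W|$. It is planar, because the entering arcs are consecutive around each node and the corners of the gadget occur in the required order. The intervals are given in Table 2.

| Edge | Interval |
|---|---|
| white | $[0,0]$ |
| test | $[0,2]$ |
| blue | $[0,4]$ |
| red, leaving $s$ with reward $\rho$ | $[2-\rho,2-\rho]$ |
| any other red | $[1,1]$ |

Table 2: The cost intervals.

**Property 1.** *The assignments without blue edges correspond bijectively to the red $s$–$t$ paths. The assignment $A_P$ of a path $P$ contains exactly the test edges of the checkpoints on $P$.*

Indeed, without blue edges the gadget is the path $w_1v_2w_3v_1w_2v_3$. An assignment uses either both red arcs together with $v_2w_3$ and $v_1w_2$, or the three vertical edges and neither arc. At any other inner node it uses either the white edge, or one entering and one leaving arc. The network is acyclic, so the arcs used form an $s$–$t$ path. Conversely, these rules extend each path to a unique assignment.

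**Property 2.** *Up to the choice of parallel copies, the assignments without red edges correspond bijectively to the blue $s$–$t$ paths. An assignment of a path $Q$ contains exactly the test edges of the checkpoints not on $Q$.*

Without red edges the gadget consists of the forced edge $w_1v_1$ and the path $w_2v_3w_3v_2$. An assignment uses either both blue arcs together with $v_3w_3$, or $w_2v_3$ and the test edge and neither arc. The rest of the argument is as before.

We now bound the regret from above. Fix a scenario $S$ and an assignment $B$ that is optimal under $S$. We claim that some blue path $Q$ satisfies

$$F(A_P,S)-F^*(S)\le2-g(P,Q)\quad\text{for all red paths }P.\tag{5}$$

Note that $F(A_P,S)\le2$ always holds. If $B$ has a red edge, then $F^*(S)\ge1$, and (5) holds for every $Q$. Otherwise let $Q$ be the path of $B$. If $P$ and $Q$ share a checkpoint, the right side of (5) is 2 and there is nothing to prove. If they do not, every test edge of $A_P$ belongs to $B$ and so costs at most $F^*(S)$. The other edges of $A_P$ cost at most $2-\rho(P)$. This proves (5).

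Thus the lottery that draws $A_P$ with probability $\pi_P$ has maximal expected regret at most $2-\min_Qg(\pi,Q)$.

For the lower bound, map $A_P$ to $P$, and map all assignments containing a blue edge to one fixed red path. Given $Q$, let $B^1$ and $B^2$ be its assignments that use only first copies and only second copies of blue edges, respectively. Let $S^i$ put the edges of $B^i$ at their lower bounds and all other edges at their upper bounds. Then

$$F^*(S^i)=0,\qquad F(A_P,S^i)=2-g(P,Q)\qquad(i=1,2).$$

No blue edge belongs to both $B^1$ and $B^2$. An assignment containing a blue edge therefore costs 4 under at least one of the two scenarios, and at least 2 on average. Averaging over $S^1$ and $S^2$ gives $Z(p)\ge2-g(\pi,Q)$, which proves (4).

Applying both bounds to single assignments and to arbitrary lotteries yields (3). □

### 4.2 Deciding whether randomization helps

The problem Decision-*Rand-RLBA* is the following.

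INPUT: A bipartite graph with interval costs, as in Section 2.

QUESTION: Is $Z_R<Z_D$?

We reduce from acceptance by alternating Turing machines. Chandra, Kozen and Stockmeyer [5] proved that the languages accepted by such machines in linear space are exactly those decidable in deterministic time $2^{O(l)}$, where $l$ is the input length. By padding, this class contains an EXPTIME-complete language.

**Theorem 1.** *There is a constant $\kappa$ such that Decision-Rand-RLBA is EXPTIME-complete, even for planar graphs of pathwidth at most $\kappa$ in which all edges but one have intervals from the list*

$$[0,0],\quad[1,1],\quad[\tfrac32,\tfrac32],\quad[0,2],\quad[0,4].$$

*The remaining edge has a precise cost with $O(n)$ bits.*

*Proof.* Membership follows from Proposition 3. For hardness, fix a one-tape alternating machine $\mathcal M$ working in linear space. Its states are accepting, rejecting, existential or universal. Configurations in the first two kinds of states have no successors. All others have two successors, possibly equal. We may assume that the initial state is not accepting.

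For an input of length $l$, write the configurations as words of a common length $h=O(l)$ over a fixed alphabet $\Sigma$. The letter at the head position also records the state. We pad the words so that the head is never at either end. Let $\omega_0$ be the initial configuration. From now on, a *configuration* means one reachable from $\omega_0$.

The *winning* configurations form the smallest set containing all accepting configurations, all existential ones with a winning successor, and all universal ones with both successors winning. The other configurations are *losing*. The machine accepts if and only if $\omega_0$ is winning.

A *window* is a word $\alpha\in\Sigma^3$ in which the middle letter, and no other, records a state. If this state is existential or universal, the two transitions rewrite $\alpha$ into words $\alpha',\alpha''\in\Sigma^3$. For a factorization $\omega=u\alpha v$ put $\omega'=u\alpha'v$ and $\omega''=u\alpha''v$.

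*A packing program.* We first express acceptance by an exponentially large linear program. Encoding a computation in a positive linear program by complementary variables goes back to Trevisan and Xhafa [16].

For every $\omega\in\Sigma^h$ introduce five nonnegative variables $x_\omega,\bar x_\omega,y_\omega,\bar y_\omega,r_\omega$. We call $x,\bar x,y,\bar y,r$ their *types*. The constraints are

$$x_\omega+\bar x_\omega\le1,\qquad y_\omega+\bar y_\omega\le1,\qquad r_\omega\le1,\tag{6}$$

$$x_\omega+\bar y_\omega\le1,\tag{7}$$

$$r_\omega+\bar x_\omega\le1\qquad(\alpha\text{ accepting}),\tag{8}$$

$$x_{\omega'}+\bar x_\omega\le1,\qquad x_{\omega''}+\bar x_\omega\le1\qquad(\alpha\text{ existential}),\tag{9}$$

$$x_{\omega'}+y_{\omega''}+\bar x_\omega\le2\qquad(\alpha\text{ universal}),\tag{10}$$

$$r_{\omega_0}+x_{\omega_0}\le1.\tag{11}$$

Constraints (6) and (7) are imposed for every word. Constraints (8)–(10) are imposed for every factorization $\omega=u\alpha v$ with a window of the stated kind, whether or not $\omega$ is a configuration.

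Let $\lambda$ be the maximum of the sum of all variables, and let $N=3|\Sigma|^h$. The inequalities (6) partition the variables into $N$ groups, so $0<\lambda\le N$.

**Property 3.** *$\lambda=N$ if and only if $\omega_0$ is losing.*

$\Longrightarrow$ In a solution of value $N$, all inequalities (6) are tight. Then (7) gives $y_\omega\ge x_\omega$, and (8)–(10) become, respectively,

$$x_\omega=1,\qquad x_\omega\ge\max\{x_{\omega'},x_{\omega''}\},\qquad x_\omega\ge x_{\omega'}+y_{\omega''}-1.$$

By induction, $x_\omega=1$ for every winning configuration. But (11) gives $x_{\omega_0}=0$, so $\omega_0$ is losing.

$\Longleftarrow$ Set $x_\omega=y_\omega=0$ for losing configurations and $x_\omega=y_\omega=1$ for all other words. Choose the remaining variables to make (6) tight. Constraints (7) and (11) hold, and (8)–(10) hold whenever $\bar x_\omega=0$. If $\bar x_\omega=1$, then $\omega$ is a losing configuration. Its unique window is not accepting. Both successors are losing if the window is existential, and at least one is losing if it is universal. So (8)–(10) hold in this case too, and Property 3 is proved.

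*The network.* We now build a network of size $O(h)$ whose red paths represent the inequalities and whose blue paths represent the variables. Its nodes other than $s$ and $t$ initially lie on levels $0,\dots,h$. The arcs from level $j-1$ to level $j$ form *layer* $j$.

A *pattern* consists of a number $b\in\{1,2\}$ and at most three pairs $(\tau_i,\alpha_i)$, where the $\tau_i$ are distinct types and $\alpha_i\in\Sigma^3$. It generates the inequalities

$$\sum_i(\tau_i)_{u\alpha_iv}\le b\qquad\text{for all words }u,v\text{ with }|u|+|v|=h-3.$$

Up to repetitions, (6)–(10) are exactly the inequalities generated by a set of patterns that depends only on $\mathcal M$.

For each pattern create nodes $(j,a)$ on level $j$, where $0\le j\le h$ and $0\le a\le3$. Each layer $j$ receives the following red arcs, each of which assigns a letter to every type in the pattern.

- For every $\sigma\in\Sigma$ there are arcs $(j-1,0)\to(j,0)$ and $(j-1,3)\to(j,3)$. They assign $\sigma$ to all these types.
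- For $a=1,2,3$ there is an arc $(j-1,a-1)\to(j,a)$. It assigns the $a$th letter of $\alpha_i$ to $\tau_i$.

Add a red arc $s\to(0,0)$ with reward $1/b$ and a red arc $(h,3)\to t$. An $s$–$t$ path through this part is a choice of $u$ and $v$. The letters it assigns to $\tau_i$ spell $u\alpha_iv$.

Inequality (11) is represented by one more red path through all the levels. It has reward 1 and spells $\omega_0$ for the types $r$ and $x$.

For each type $\tau$ create a blue chain with one node on each level, joined to $s$ and $t$ by blue arcs. In every layer the chain has $|\Sigma|$ parallel arcs, labelled $(\tau,\sigma)$ for $\sigma\in\Sigma$. The blue $s$–$t$ paths correspond bijectively to the variables.

Draw the levels on consecutive vertical lines. Stack the parts of each colour in a fixed order, with the nodes $(j,a)$ ordered by $a$. Arcs of the same colour can then be drawn without crossings. Place the red nodes above the blue ones on even levels and below them on odd levels, so that each red arc of a layer crosses each blue arc of that layer once.

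Put a new node at every crossing. The crossing of a red arc with a blue arc labelled $(\tau,\sigma)$ is a checkpoint unless the red arc assigns $\sigma$ to $\tau$. In particular, it is a checkpoint if the red arc assigns nothing to $\tau$. The new nodes only subdivide arcs within each colour, so they create no new red or blue paths.

A red and a blue path share no checkpoint exactly when, in every layer, the red path assigns the blue letter to the blue type. Hence

$$g(P,Q)=\begin{cases}1/b&\text{if the variable of $Q$ occurs in the inequality of $P$,}\\0&\text{otherwise,}\end{cases}$$

where $b$ is the right side of that inequality.

For a distribution $q$ on the variables, let $\mu(q)=\max_P\sum_Qq_Q\,g(P,Q)$. The largest multiple of $q$ satisfying (6)–(11) is $q/\mu(q)$. Therefore $\min_q\mu(q)=1/\lambda$, and by the minimax theorem the game has value $1/\lambda$.

Finally, add a red arc $s\to t$ with reward $1/N$, drawn above the rest of the network. It earns $1/N\le1/\lambda$ against every blue path, so the value of the game does not change. Every other red path earns 0 against some blue path. Proposition 5 now gives a planar instance with

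$$Z_D=2-\frac1N,\qquad Z_R=2-\frac1\lambda.\tag{12}$$

By Property 3, $Z_R<Z_D$ if and only if $\mathcal M$ accepts.

Each closed strip between consecutive levels gives rise to a bounded number of vertices and edges. These vertex sets, with $s$ and $t$ added to each, form a path decomposition of bounded width. The graph has $\Theta(h)$ vertices and edges, and $N$ has $O(h)$ bits. The reduction is therefore polynomial, and Table 2 shows that the intervals are as stated. □

Since the graph has linear size, we also obtain a lower bound that needs no complexity assumption.

**Corollary 1.** *There is $\delta>0$ such that no deterministic Turing machine solves Decision-Rand-RLBA on planar graphs in time $2^{\delta n}$ times a polynomial in the input size.*

*Proof.* By the time hierarchy theorem, some language is decidable in time $O(2^{3l})$ but not in time $O(2^l)$. It is accepted by an alternating machine in linear space. For this machine the reduction gives $n\le Cl$ with a constant $C$. Take $\delta=1/(2C)$. □

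Simple planar graphs have $O(n)$ edges, so on them the algorithm of Proposition 3 is optimal up to the constant in the exponent.

Theorem 1 concerns an exact comparison, and the difference in (12) may be extremely small. However, polynomially many digits of $Z_R$ are already hard to compute.

**Corollary 2.** *Computing $Z_R$ with additive error at most $2^{-b}$, where $b$ is given in unary, is PSPACE-hard, even for planar graphs of bounded pathwidth.*

*Proof.* Apply the reduction to a linear space machine without universal states that accepts a PSPACE-complete language. If it rejects, then $\lambda=N$.

If it accepts, take an accepting computation $\omega_0,\dots,\omega_k$ without repetitions, where $k\ge1$. Add inequality (11), the $k$ inequalities (9) along this computation, and inequality (8) for $\omega_k$. The result is

$$r_{\omega_0}+r_{\omega_k}+\sum_{i=0}^k(x_{\omega_i}+\bar x_{\omega_i})\le k+2.$$

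The left side consists of $k+3$ groups from (6), so $\lambda\le N-1$. By (12), the values of $Z_R$ in the two cases differ by more than $N^{-2}=2^{-O(h)}$. □

### 4.3 The factor 2 cannot be improved

We now show that instances in which a lottery almost halves the regret are hard to distinguish from those in which it gains almost nothing. We use the following consequence of Håstad's theorem [9]. For CNF formulas with three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which at most $9/10$ of the clauses can be satisfied simultaneously. Recursive substitution of labelled paths, which we use to amplify the gap, appears in the work of Hassin, Monnot and Segev [8].

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. The following statements hold even for planar graphs with intervals $[0,0]$, $[1,1]$, $[0,2]$ and $[0,4]$.*

1. *For instances with $Z_D=2$, it is NP-hard to distinguish $Z_R\le1+\varepsilon/6$ from $Z_R\ge2-\varepsilon/6$.*
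2. *Unless P = NP, no polynomial algorithm always outputs an explicitly listed lottery $p$ with $Z(p)\le(2-\varepsilon)Z_R$.*
3. *Unless NP = RP, no randomized polynomial algorithm always samples an assignment from such a lottery.*

*Proof.* Fix integers $K\ge6/\varepsilon$ and $j$ with $(9/10)^j\le K^{-2}$. Put $a=3^{-j}$ and $q=K/a$.

Given a formula, form the usual graph with a triangle of literals for each clause and edges between contradictory literals. The fraction of its vertices in a largest independent set is $1/3$ in the satisfiable case and at most $3/10$ in the other case. Let $H$ be its $j$th lexicographic power. The independence number is multiplicative under this product, so the corresponding fraction for $H$ is $a$, or at most $a/K^2$.

Let $H$ have $\nu$ vertices, and let its smallest vertex cover have $\theta\nu$ vertices. In the two cases we get, respectively,

$$\theta^q=(1-a)^q\le e^{-K}\le\frac1K,\qquad\qquad\theta^q\ge1-\frac{qa}{K^2}=1-\frac1K.\tag{13}$$

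We define series-parallel digraphs $D_1,\dots,D_q$ with labelled arcs. For each edge of $H$ take two parallel arcs labelled by its ends, and join these pairs in series to form $D_1$. To obtain $D_{i+1}$, replace each arc of $D_1$ labelled $v$ by a copy of $D_i$ whose labels are prefixed by $v$.

**Property 4.** *The least number of distinct labels on a source–sink path in $D_i$ is $(\theta\nu)^i$.*

The labels of a path in $D_1$ form a vertex cover, and every vertex cover contains the labels of some path. This proves the case $i=1$. On a path in $D_{i+1}$, the first coordinates of the labels form a vertex cover. By induction, each of them is the first coordinate of at least $(\theta\nu)^i$ distinct labels on the path. Equality is attained by using a smallest cover and the same optimal path in every copy of $D_i$. Property 4 follows.

Identify the $L=\nu^q$ possible labels of $D_q$ with the residues modulo $L$. The red network consists of $L$ copies of $D_q$ in parallel between $s$ and $t$, with all labels in copy $i$ shifted by $i$. All rewards equal 1.

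Being series-parallel, this digraph has a left-to-right polygonal drawing without crossings. Draw a left-to-right zigzag from $s$ to $t$ in general position which, between any two consecutive abscissae of nodes, passes from above the drawing to below it. The zigzag crosses every red arc, and the number of crossings is polynomial.

Replace the zigzag by $L$ close copies $Q_0,\dots,Q_{L-1}$ that meet only at $s$ and $t$. These are the blue paths. Put a node at each crossing, and make a crossing on $Q_i$ a checkpoint exactly when the red arc has label $i$. Since $j$ and $q$ are constants, the construction is polynomial.

Now $g(P,Q_i)=1$ if label $i$ is absent from $P$, and $g(P,Q_i)=0$ otherwise. Let $\varphi(P)$ be the fraction of the $L$ labels absent from $P$. By Property 4, $\max_P\varphi(P)=1-\theta^q$. The uniform distribution on the blue paths limits every red path to this payoff. The uniform distribution on the $L$ shifts of an optimal path attains it against every blue path. Also, each red path earns 0 against some blue path. Proposition 5 gives

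$$Z_D=2,\qquad Z_R=1+\theta^q.$$

Together with (13), this proves statement 1.

Suppose that $Z(p)\le(2-\varepsilon)Z_R$, and let $\pi$ be the image of $p$ from Proposition 5. If the formula is satisfiable, then (4) and (13) yield

$$\sum_P\pi_P\,\varphi(P)\ge2-Z(p)\ge2-(2-\varepsilon)\Bigl(1+\frac1K\Bigr)\ge\frac1K+\frac\varepsilon2.$$

Thus a path drawn from $\pi$ has $\varphi(P)>1/K$ with probability at least $\varepsilon/2$. In the other case no such path exists, by (13).

The condition $\varphi(P)>1/K$ can be checked in polynomial time. Checking all assignments of a listed lottery distinguishes the two cases deterministically. Checking $O(1/\varepsilon)$ independent samples distinguishes them with one-sided error. This proves statements 2 and 3. □

## 5 Conclusions

Allowing lotteries reverses the comparison between the two robust assignment problems of [10]. The sum problem becomes polynomial, while for the bottleneck problem it is EXPTIME-complete to decide whether a lottery helps at all. The optimal robust assignment is nevertheless a 2-approximation of the optimal lottery, and no polynomial algorithm has a better constant guarantee unless P = NP.

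The graphs in Theorem 2 are planar, but we have no constant bound on their pathwidth. We leave open whether *Rand-RLBA* has an approximation scheme on graphs of bounded pathwidth. Our checkpoint gadget relies on matching constraints, so the randomized bottleneck path and spanning tree problems also require separate study.
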